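# A direct proof of the minimax property of Smith's redescending M-estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shevlyakov, Morgenthaler and Shurygin (2008) showed that Smith's estimator has minimax variance sensitivity over smooth, symmetric, unimodal densities with a bounded variance, and they identified the least favorable density. We obtain both statements, with uniqueness, from one chain of two inequalities: the first discards the tails of an integral, and the second is Cauchy–Schwarz. The proof uses no calculus of variations, no perturbation of the extremal density and no minimax theorem. Besides the bound on the second moment, it requires only an absolutely continuous density with a square integrable derivative. It also applies under a bound on any one absolute moment of positive order.

AMS Subject Classification: 62G35

Keywords: redescending M-estimators; variance sensitivity; minimax robustness; least favorable density

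## 1 Introduction

Suppose that a sample $x_1,\ldots,x_n$ is drawn from a density $f(x-\theta)$, with $f$ symmetric, and that $\theta$ is estimated by a root of

$$\sum_{i=1}^n\psi(x_i-\widehat\theta_n)=0 .$$

Huber (1964) chose the score function $\psi$ to minimize the largest asymptotic variance over a class of densities. Shurygin (1994) introduced another criterion, the variance sensitivity $\int\psi^2dx\big/\left(\int\psi'f\,dx\right)^2$, for which the role of the Fisher information is played by $J(f)=\int (f')^2dx$.

Shevlyakov, Morgenthaler and Shurygin (2008), hereafter SMS, solved the minimax problem for this criterion under the restriction $\int x^2f\,dx\le\overline\sigma^2$ and the regularity conditions recalled in Section 3.1. Put $r=\sqrt7\,\overline\sigma$. Their main result (SMS, Theorem 2) states that the least favorable density and the optimal score function are

$$f^*(x)=\frac{15}{16\,r^5}(r^2-x^2)^2\,1_{[-r,r]}(x),\qquad \psi^*(x)=x(r^2-x^2)\,1_{[-r,r]}(x). \tag{1}$$

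The latter defines Smith's estimator (Stigler, 1980). The result has two halves: $f^*$ minimizes $J$, and the sensitivity of $\psi^*$ is largest at $f^*$. We know of three earlier routes to one or both halves.

SMS reduce the restriction to an equality and solve an Euler equation with two multipliers. They then check a first-variation condition and apply a general saddle point theorem, whose proof they refer to Huber (1964).

The first half is also a case of the generalized Cramér–Rao inequality of Lutwak, Yang and Zhang (2005); see Bercher (2012), with $\beta=2$ and $q=3/2$. This route passes through the auxiliary functional $\int f^{3/2}dx$ and needs two sharp inequalities for it, one involving $J$ and one involving the variance alone.

The shortest earlier argument known to us, and the closest to ours, comes from density estimation. Terrell (1990), continuing Terrell and Scott (1985), proved the first half for a fixed variance. As we recall his argument, one writes $f=f^*+e$, where $e$ has zero mass and zero second moment, and expands $J(f^*+e)$. The cross term is integrated by parts and then moved to the region $|x|>r$ by means of the two constraints on $e$. There it has the right sign because $e\ge0$. A similar use of signs goes back to Hodges and Lehmann (1956). The estimator does not appear in Terrell's problem, so the second half needs a further step.

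We keep the observation about signs but apply it directly to the estimator, as Huber (1964) did with his bounds for the contaminated normal model. The proof then reduces to the line

$$r^2-3\overline\sigma^2\;\le\;\int_{-r}^{r}(r^2-3x^2)f\,dx\;=\;-\int\psi^*f'\,dx\;\le\;\|\psi^*\|\,\|f'\|,$$

where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$ and equality holds throughout at $f^*$. The middle of the line gives the guarantee for Smith's estimator, and its right end gives the minimum of $J$. The perturbation, the expansion, the reduction to a fixed variance and the separate minimax step all disappear. The only tool used in their place is the Cauchy–Schwarz inequality, which is already the reason why $1/J(f)$ is the smallest sensitivity at $f$.

The paper is arranged as follows. Section 2 gives the definitions. Section 3 contains three theorems, numbered like their counterparts in SMS. The main one is Theorem 2, whose proof depends only on Section 2. Section 4 closes with some comments. References to statements of SMS are to the preprint version.

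## 2 Variance Sensitivity

### 2.1 Densities and score functions

Let $\mathcal D$ be the set of locally absolutely continuous probability densities on $\mathbb R$ with

$$J(f)=\|f'\|^2<\infty .$$

A density cannot be constant, so $J(f)>0$. By a score function we mean any nonzero $\psi\in L^2(\mathbb R)$. Functions that agree almost everywhere are identified.

**Definition.** For a score function $\psi$ and $f\in\mathcal D$, put

$$B(\psi,f)=-\int\psi f'\,dx,\qquad M(\psi,f)=\frac{B^2(\psi,f)}{\|\psi\|^2}.$$

The *variance sensitivity* is $\mathrm{VS}(\psi,f)=1/M(\psi,f)\in(0,\infty]$.

### 2.2 The least sensitive estimator

The Cauchy–Schwarz inequality gives

$$M(\psi,f)\le J(f),\quad\text{with equality if and only if }\psi\text{ is a multiple of }f'. \tag{2}$$

This is Shurygin's result that the smallest sensitivity at $f$ is $1/J(f)$, attained by $\psi=-f'$.

Note also that *two densities in $\mathcal D$ with proportional derivatives coincide*. Indeed, $f'=ag'$ gives $f=ag+b$. Integrability forces $b=0$, and unit mass forces $a=1$.

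## 3 Robustness

### 3.1 Conditions of regularity

SMS work with densities that are symmetric, unimodal and continuously differentiable, and have finite positive Fisher information $I(f)$. A bounded support is allowed. We call such densities *regular*. They belong to $\mathcal D$, since $J(f)\le f(0)I(f)$.

Their score functions are piecewise continuously differentiable and square integrable, and satisfy

$$\int\psi f\,dx=0,\qquad 0<\int\psi'f\,dx=-\int\psi f'\,dx<\infty .$$

Our definition of VS therefore extends theirs. For regular $f$, the supremum of $M(\psi,f)$ over their score functions is still $J(f)$, because $-f'$ is an $L^2$ limit of odd smooth functions with compact support.

Given a class $\mathcal F\subset\mathcal D$, a pair $(\psi_0,f_0)$ with $f_0\in\mathcal F$ is a *saddle point* if

$$M(\psi,f_0)\le M(\psi_0,f_0)=J(f_0)\le M(\psi_0,f) \tag{3}$$

for all score functions $\psi$ and all $f\in\mathcal F$. These inequalities persist in any smaller classes that contain the pair.

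### 3.2 Minimax property

For completeness we give a short proof of the general theorem on which SMS rely. It is the standard description of the point of least norm in a convex subset of a Hilbert space. It is not used in the proof of Theorem 2.

**Theorem 1.** *Let $\mathcal F\subset\mathcal D$ be convex, let $f_0\in\mathcal F$, and put $\psi_0=-f_0'$. The following are equivalent:*

*(a) $f_0$ minimizes $J$ over $\mathcal F$;*

*(b) $B(\psi_0,f)\ge B(\psi_0,f_0)$ for all $f\in\mathcal F$;*

*(c) $(\psi_0,f_0)$ is a saddle point;*

*(d) $(\psi,f_0)$ is a saddle point for some $\psi$.*

*When they hold, $f_0$ is the only minimizer, and*

$$\|f'-f_0'\|^2\le J(f)-J(f_0)\qquad\text{for all }f\in\mathcal F. \tag{4}$$

PROOF. For $f_t=(1-t)f_0+tf$ with $0\le t\le1$,

$$J(f_t)=J(f_0)+2t\,[B(\psi_0,f)-B(\psi_0,f_0)]+t^2\|f'-f_0'\|^2 .$$

Thus (b) says that the derivative at $t=0$ is nonnegative, and (a) implies (b). Since $B(\psi_0,f_0)=J(f_0)>0$, we may square (b), and with (2) this gives (c). Clearly (c) implies (d). Under (d) we have $J(f_0)\le M(\psi,f)\le J(f)$, which is (a). Finally, $t=1$ and (b) give (4), and hence uniqueness. ∎

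### 3.3 Optimality of Smith's estimator

For $\overline\sigma>0$, consider the class

$$\mathcal F_2=\left\{f\in\mathcal D:\ \int x^2f\,dx\le\overline\sigma^2\right\}.$$

**Theorem 2.** *The pair $(\psi^*,f^*)$ given by (1), with $r=\sqrt7\,\overline\sigma$, is a saddle point over $\mathcal F_2$. Thus, for all $f\in\mathcal F_2$ and all score functions $\psi$,*

$$\mathrm{VS}(\psi^*,f)\;\le\;\mathrm{VS}(\psi^*,f^*)=\frac{7r^3}{15}\;\le\;\mathrm{VS}(\psi,f^*).$$

*The density $f^*$ is the only minimizer of $J$ in $\mathcal F_2$. Up to a constant factor, $\psi^*$ is the only minimizer of $\sup_{f\in\mathcal F_2}\mathrm{VS}(\psi,f)$.*

PROOF. Integrating the polynomials in (1) gives

$$\int f^*dx=1,\qquad \int x^2f^*dx=\frac{r^2}{7}=\overline\sigma^2,\qquad \|\psi^*\|^2=\frac{16\,r^7}{105}.$$

In particular, $f^*\in\mathcal F_2$. For every $f\in\mathcal F_2$,

$$\frac{4r^2}{7}=r^2-3\overline\sigma^2\;\le\;\int_{-r}^{r}(r^2-3x^2)f\,dx\;=\;B(\psi^*,f)\;\le\;\|\psi^*\|\,\|f'\|. \tag{5}$$

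The first inequality holds because the integral over the whole line is at least $r^2-3\overline\sigma^2$, and the integrand is nonpositive for $|x|>r$. The next step is an integration by parts, with $\psi^*(\pm r)=0$. The last is Cauchy–Schwarz.

At $f=f^*$ both inequalities are equalities: $f^*$ has variance $\overline\sigma^2$ and no mass outside $[-r,r]$, and $-f^{*\prime}$ is a positive multiple of $\psi^*$. Dividing (5) by $\|\psi^*\|$ and squaring, we therefore get

$$\frac{15}{7r^3}=J(f^*)=M(\psi^*,f^*)\le M(\psi^*,f)\le J(f).$$

So $f^*$ minimizes $J$, and together with (2) this proves (3).

If $J(f)=J(f^*)$, then $M(\psi^*,f)=J(f)$. By (2), $f'$ is proportional to $f^{*\prime}$, whence $f=f^*$. If $\psi$ is not a multiple of $\psi^*$, then (2) gives $\mathrm{VS}(\psi,f^*)>7r^3/15$, so $\psi$ is not minimax. ∎

The pair (1) satisfies the conditions of Section 3.1. The density $f^*$ is symmetric, unimodal and continuously differentiable, and $(f^{*\prime})^2/f^*=15x^2/r^5$ on $(-r,r)$. The function $\psi^*$ is odd, continuous and piecewise polynomial, and $B(\psi^*,f)>0$ by (5). Hence Theorem 2 contains Theorem 2 of SMS in full.

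**Example 1.** *The argument also explains the factor $\sqrt7$. Let $\psi_s$ be Smith's score function with an arbitrary rejection point $s>\sqrt3\,\overline\sigma$. The first inequality of (5), with $s$ in place of $r$, gives*

$$\mathrm{VS}(\psi_s,f)\le\frac{16\,s^7}{105\,(s^2-3\overline\sigma^2)^2}\qquad\text{for all }f\in\mathcal F_2 .$$

*The right side is smallest at $s^2=7\overline\sigma^2$, where it is about $8.64\,\overline\sigma^3$.*

### 3.4 Other moment restrictions

For $p>0$ and $\overline\mu_p>0$, let

$$\mathcal F_p=\left\{f\in\mathcal D:\ \int|x|^pf\,dx\le\overline\mu_p\right\}.$$

**Theorem 3.** *Define $r>0$ by $3r^p=(p+1)(2p+3)\overline\mu_p$, and put*

$$\psi_p^*(x)=x(r^p-|x|^p)\,1_{[-r,r]}(x),\qquad f_p^*(x)=\frac{3(p+3)}{2p\,r^{p+3}}\int_{|x|}^\infty\psi_p^*(t)\,dt .$$

*Then $(\psi_p^*,f_p^*)$ is a saddle point over $\mathcal F_p$, with the same uniqueness properties as in Theorem 2.*

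PROOF. For $k\ge0$, integration by parts gives

$$\int|x|^kf_p^*\,dx=\frac{3(p+3)\,r^k}{(k+1)(k+3)(k+p+3)}. \tag{6}$$

So $f_p^*$ is a density with $p$-th absolute moment $\overline\mu_p$. For $f\in\mathcal F_p$, the three steps of (5) give

$$0<r^p-(p+1)\overline\mu_p\le\int_{-r}^r\left(r^p-(p+1)|x|^p\right)f\,dx=B(\psi_p^*,f)\le\|\psi_p^*\|\,\|f'\| .$$

Both weak inequalities are equalities at $f_p^*$, and the proof ends as before. ∎

For $p=4$ we obtain $r=(55\,\overline\mu_4/3)^{1/4}$ and

$$f_4^*(x)=\frac{7}{16\,r^7}(r^2-x^2)^2(2r^2+x^2)\,1_{[-r,r]}(x).$$

This is the first part of Theorem 3 of SMS with a misprint corrected; the expression printed there has integral $37/30$.

The second part of that theorem prescribes the variance $\overline\sigma^2$ and the fourth moment $27\,\overline\sigma^4/11$. It names as least favorable the density proportional to $(9\overline\sigma^2-x^2)^3$ on $[-3\overline\sigma,3\overline\sigma]$, and a corollary concludes that Tukey's biweight is optimal. These two statements do not hold as written.

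**Example 2.** *Take $\overline\sigma=1$, and let $\mathcal G$ be the class of regular densities with variance $1$ and fourth moment $27/11$. The density named by SMS has $J=35/297>0.1178$.*

*Let $g_v$ be the density in (1) with variance $v$. Its fourth moment is $7v^2/3$ by (6), and $J(g_v)=J_0v^{-3/2}$ with $J_0=15/(49\sqrt7)$. For $0<\delta<1$, put*

$$a=1-\delta,\qquad b=1+\frac{4}{77\,\delta},\qquad \varepsilon=\frac{\delta}{b-a},\qquad h_\delta=(1-\varepsilon)g_a+\varepsilon g_b .$$

*The mixture $h_\delta$ is regular, the Fisher information being convex. Its variance is $1$, and its fourth moment is $\frac73[1+(1-a)(b-1)]=\frac{27}{11}$. Hence $h_\delta\in\mathcal G$. By the convexity of $J$,*

$$J(h_\delta)\le J_0(1-\delta)^{-3/2},$$

*which is below $0.1175$ for $\delta=0.01$.*

*Letting $\delta\to0$ and using Theorem 2, we see that the infimum of $J$ over $\mathcal G$ is $J_0$. It is not attained, because $g_1\notin\mathcal G$. Moreover, (4) applied to $\mathcal F_2$ shows that $h_\delta'\to g_1'$ in $L^2$. So for any $\psi$ that is not a multiple of $\psi^*$,*

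$$\inf_{f\in\mathcal G}M(\psi,f)\le M(\psi,g_1)<J_0\le\inf_{f\in\mathcal G}M(\psi^*,f).$$

*The minimax estimator over $\mathcal G$ is therefore again Smith's.*

## 4 Concluding Remarks

The numerator of the variance sensitivity does not depend on the density. A guarantee for an estimator is therefore just a lower bound on the expectation of $\psi'$. For Smith's estimator, the derivative equals $r^2-3x^2$ on $(-r,r)$ and exceeds this polynomial outside $[-r,r]$, so the variance supplies the bound. The Cauchy–Schwarz inequality turns the same bound into the minimum of $J$.

The sign outside $[-r,r]$ is essential. In their first-variation check, SMS use the polynomial expression for $\psi^{*\prime}$ on the whole line. For Smith's estimator the omitted term has the favorable sign, and their conclusion stands. For the biweight, the polynomial $(r^2-x^2)(r^2-5x^2)$ is positive outside $[-r,r]$, so the inequality is reversed. This is what makes Example 2 possible.

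The inequalities proved here need neither symmetry nor unimodality. Symmetry matters for their statistical interpretation, since it ensures that an odd score function gives an unbiased estimating equation for the center.
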